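\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage{titlesec}
\titleformat{\section}[runin]{\normalfont\bfseries}{\thesection.}{0.5em}{}[.]
\titleformat{\subsection}[runin]{\normalfont\bfseries}{\thesubsection.}{0.5em}{}[.]
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\prox}{prox}
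\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}

\title{A short convergence proof for the regularized extragradient method\\ in continuous and discrete time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bo\c t, Chenchene and Hulett proposed a regularized monotone flow and a regularized proximal-extragradient method for minimizing a convex function over the solutions of a monotone inclusion in a Hilbert space. Under an Attouch--Czarnecki-type condition, they obtained last-iterate rates at both levels and weak convergence to an optimal solution. We give a short proof of both theorems, with the same conclusions and no additional hypotheses. The point is that the squared norm of the regularized residual becomes nonincreasing after a nonnegative summable term is added to it. Since it is itself summable, it is $o(1/k)$, and this rate drives the remaining statements. The proof needs neither an auxiliary optimality measure nor a time-weighted energy.
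\end{abstract}

\section{Introduction}
This note concerns the bilevel problem
\begin{equation}\label{eq:problem}
\begin{aligned}
&\text{minimize} && H(x):=h(x)+\hat h(x)\\
&\text{subject to} && 0\in V(x)+\partial\hat f(x),
\end{aligned}
\end{equation}
posed in a real Hilbert space $\cH$. The operator $V:\cH\to\cH$ is monotone and continuous, $h:\cH\to\R$ is convex and of class $C^1$, and $\hat f,\hat h:\cH\to\R\cup\{+\infty\}$ are proper, convex and lower semicontinuous.

Diagonal methods attack \eqref{eq:problem} by running a scheme for the operator $V+\partial\hat f+\eps\,\partial H$ while $\eps$ decreases to zero; see Cabot \cite{Cabot} and Solodov \cite{Solodov}. The speed of this decrease is usually tied to the geometry of the inner problem by the integrability condition of Attouch and Czarnecki \cite{AC}, or by its operator version \cite{BCs}.

For problems of the generality of \eqref{eq:problem}, Dvurechensky, Marschner, Shtern and Staudigl \cite{DMSS} estimated gap functions at averaged iterates. Last-iterate rates are due to Bo\c t, Chenchene and Hulett \cite{BCH}, who regularized the flow of Attouch and Svaiter \cite{AS} and the extragradient method of Korpelevich \cite{Kor}. The subsequent papers \cite{BCH2,BCCH} treat different, accelerated schemes.

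Already for $H\equiv0$, the discrete theorem of \cite{BCH} contains the last-iterate rate of the extragradient method. Gorbunov, Loizou and Gidel \cite{GLG} derived the rate $\cO(1/\sqrt k)$ for equations by showing that the residual norm does not increase, and Cai, Oikonomou and Zheng \cite{COZ} did the same for variational inequalities. Tran-Dinh \cite{TD} extended the argument to inclusions, using cyclic monotonicity at the three points of one iteration. Upadhyaya, Latafat and Giselsson \cite{ULG} work instead with a Lyapunov function $\mathcal V_k$ that dominates the squared residual. The proof in \cite{BCH} builds on \cite{ULG}, while ours follows the route of \cite{COZ,TD}.

\subsection{Contributions}
We reprove the main results of \cite{BCH}, Theorems 2.9 and 3.14 there, as Theorems \ref{thm:cont} and \ref{thm:disc} below. Both reduce to the convergence of the distances to optimal solutions and to a rate for the regularized residual $u$ (Section \ref{sec:geom}). In both settings this rate comes from one principle: a nonnegative, nonincreasing and integrable function is $o(1/t)$.

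$\bullet$ \textbf{The continuous-time system.} We apply the principle to
\[
\|u(t)\|^2+2|\dot\eps(t)|\bigl(B-h(x(t))\bigr),
\]
where $B$ bounds $h$ along the trajectory. This replaces the seven-term energies $\mathcal E_\lambda$, the comparison of two values of $\lambda$, and the appeal to preliminary rates in \cite[Lemma 2.1, Theorem 2.2, Proposition 2.8]{BCH}. The hypothesis that $h$ is bounded below is not needed.

$\bullet$ \textbf{The regularized extragradient method.} We apply the principle to
\[
\|u_k\|^2+s(\eps_{k-1}-\eps_k)\,b_k,
\]
where $s$ is the step size and $(b_k)$ is nonnegative and bounded. A single inequality, \eqref{eq:master}, gives summability when tested at a solution and monotonicity when tested at the current iterate. This removes the function $\mathcal V_k$, its comparison bounds, its descent estimate across two iterations, and the weighted energy built on it \cite[Lemmas 3.3--3.6, Propositions 3.12--3.13]{BCH}.

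We retain three ideas from \cite{BCH}: compensating for the variation of $\eps$ by values of the outer objective, absorbing $H(y_k)-H(x_{k+1})$ by Young's inequality, and comparing the parameters $\eps$ and $2\eps$ to separate the two levels. Section \ref{sec:geom} is a condensed form of the corresponding arguments there. No result of \cite{BCH} is invoked.

\section{Geometric assumption and a common reduction}\label{sec:geom}
Let $Z:=\zer(V+\partial\hat f)$, with normal cone $N_Z$ and support function $\sigma_Z$, and let $S$ be the set of optimal solutions of \eqref{eq:problem}. Assumptions \ref{ass:standing} and \ref{ass:AC} are in force throughout the paper.

\begin{ass}\label{ass:standing}
The operator $\partial H=\nabla h+\partial\hat h$ is bounded on bounded subsets of its domain, $S\neq\emptyset$, and $0\in\partial H(x^*)+N_Z(x^*)$ for every $x^*\in S$.
\end{ass}

To treat both settings at once, fix $c,a,\delta,t_0>0$ and let
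\[
\T=[t_0,+\infty),\quad \eps(t)=\frac{c}{t^\delta},
\qquad\text{or}\qquad
\T=\{1,2,\dots\},\quad \eps(k)=\eps_{k-1},\quad\text{where }\ \eps_k:=\frac{c}{(k+a)^\delta}.
\]
In the second case, ``integrable'' means summable. For $x^*\in S$, define the inner gap and its regularization by
\[
F_{x^*}(x):=\ip{x-x^*}{V(x)}+\hat f(x)-\hat f(x^*),\qquad
G_\eps(x):=F_{x^*}(x)+\eps\bigl(H(x)-H(x^*)\bigr).
\]

\begin{ass}[Attouch--Czarnecki-type condition]\label{ass:AC}
For all $x^*\in S$ and $p\in N_Z(x^*)$, the function $t\mapsto F_{x^*}^*(\eps(t)p)-\sigma_Z(\eps(t)p)$ is integrable over $\T$, where $F_{x^*}^*$ is the Fenchel conjugate of $F_{x^*}$.
\end{ass}

In discrete time this is \cite[Assumption 4]{BCH}. For $\hat f\equiv0$, the conjugate $F_{x^*}^*$ is by definition the Fitzpatrick function $\mathcal F_V(x^*,\cdot)$, so in continuous time it is \cite[Assumption 2]{BCH}.

\subsection{Standard facts}
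We use the following four facts.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item If $R\ge0$ is nonincreasing and integrable on a tail of $\T$, then $R(t)=o(1/t)$. Indeed, $\frac t2R(t)$ is at most the integral of $R$ over $\T\cap[t/2,t]$. (For the use of this classical fact in splitting methods, see \cite{DY}.)
\item If $\alpha_{k+1}+\beta_k\le\alpha_k+\gamma_k$, where all terms are nonnegative and $(\gamma_k)$ is summable, then $(\alpha_k)$ converges and $(\beta_k)$ is summable. Indeed, $\alpha_k+\sum_{j<k}\beta_j+\sum_{j\ge k}\gamma_j$ is nonincreasing. The same holds for $\dot\alpha+\beta\le\gamma$ with $\alpha$ locally absolutely continuous.
\item The operator $V+\partial\hat f$ is maximally monotone. Hence $Z$ is convex, and the graph of $V+\partial\hat f$ is sequentially closed in $\cH^{\rm weak}\times\cH^{\rm strong}$ \cite[Chapters 20, 23 and 25]{BC}.
\item (Opial's lemma \cite{Opial,BC}.) Let $x:\T\to\cH$. If $\|x(t)-x^*\|$ converges for every $x^*\in S$, and every weak sequential cluster point of $x(t)$ as $t\to+\infty$ lies in $S$, then $x(t)$ converges weakly to a point of $S$.
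\end{enumerate}

\subsection{From the regularized residual to the two levels}
Assumption \ref{ass:AC} enters only through the next lemma.

\begin{lemma}\label{lem:gap}
Let $x^*\in S$. Then $F_{x^*}\ge0$, and there is a nondecreasing function $\omega:(0,+\infty)\to[0,+\infty]$ such that $t\mapsto\omega(\eps(t))$ is integrable and, for all $\eps>0$ and $x\in\dom\hat f\cap\dom\hat h$,
\begin{equation}\label{eq:lower}
0\le F_{x^*}(x)+\eps\,|H(x)-H(x^*)|\le3\bigl(G_\eps(x)+\omega(\eps)\bigr).
\end{equation}
Moreover,
\begin{equation}\label{eq:upper}
G_\eps(x)\le\ip{u}{x-x^*}\qquad\text{for every }u\in V(x)+\partial\hat f(x)+\eps\,\partial H(x).
\end{equation}
\end{lemma}

\begin{proof}
The subgradient inequalities for $\hat f$ and $H$ at $x$ give \eqref{eq:upper}. Since $V$ is monotone and $-V(x^*)\in\partial\hat f(x^*)$, we have $\ip{x-x^*}{V(x)}\ge\ip{x-x^*}{V(x^*)}\ge\hat f(x^*)-\hat f(x)$, that is, $F_{x^*}\ge0$.

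By Assumption \ref{ass:standing}, there is $p\in N_Z(x^*)$ with $-p/2\in\partial H(x^*)$. As $\sigma_Z(\eps p)=\eps\ip{p}{x^*}$, we may set
\[
\omega(\eps):=F_{x^*}^*(\eps p)-\sigma_Z(\eps p)=\sup_{y\in\cH}\bigl\{\eps\ip{p}{y-x^*}-F_{x^*}(y)\bigr\}.
\]
The choice $y=x^*$ shows that $\omega\ge0$. Since $F_{x^*}\ge0$, only points with $\ip{p}{y-x^*}\ge0$ matter in the supremum, so $\omega$ is nondecreasing. Integrability is Assumption \ref{ass:AC}.

Put $\Delta:=H(x)-H(x^*)$. If $\Delta\ge0$, the middle term of \eqref{eq:lower} equals $G_\eps(x)$ and the claim is clear. If $\Delta<0$, it equals $3G_\eps(x)+2\bigl(-2\eps\Delta-F_{x^*}(x)\bigr)$, and the last bracket is at most $\omega(\eps)$ because $-2\Delta\le\ip{p}{x-x^*}$.
\end{proof}

\begin{proposition}\label{prop:reduction}
Let $x:\T\to\cH$, and let $v(t)\in V(x(t))+\partial\hat f(x(t))$ and $\eta(t)\in\partial H(x(t))$ for $t\in\T$. Suppose that, as $t\to+\infty$,
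\begin{equation}\label{eq:goal}
\|x(t)-x^*\|\ \text{converges for every }x^*\in S,\qquad\text{and}\qquad\|v(t)+\eps(t)\eta(t)\|=o(t^{-1/2}).
\end{equation}
Then, for every $x^*\in S$,
\begin{equation}\label{eq:rates}
\|v(t)\|=o(t^{-1/2})+\cO(\eps(t)),\qquad
F_{x^*}(x(t))=o(t^{-1/2}),\qquad
\eps(t)\,|H(x(t))-H(x^*)|=o(t^{-1/2}).
\end{equation}
If $\delta\le\frac12$, then $x(t)$ converges weakly to a point of $S$.
\end{proposition}

\begin{proof}
For large $t$, $x(t)$ is bounded, and hence so is $\eta(t)$. This gives the first rate. The other two follow from \eqref{eq:lower}, because \eqref{eq:upper} and (F1) yield
\[
G_{\eps(t)}(x(t))+\omega(\eps(t))\le\|v(t)+\eps(t)\eta(t)\|\,\|x(t)-x^*\|+o(1/t)=o(t^{-1/2}).
\]
If $\delta\le\frac12$, then \eqref{eq:rates} gives $v(t)\to0$ and $H(x(t))\to H(x^*)$. So every weak sequential cluster point lies in $Z$ by (F3), and then in $S$ by the weak lower semicontinuity of $H$. Now (F4) applies.
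\end{proof}

It remains to verify \eqref{eq:goal} for the flow and for the algorithm.

\section{The dynamical system for the smooth bilevel problem}
In this section $\hat f=\hat h\equiv0$ and $\T=[t_0,+\infty)$. Since $Z$ is convex, $-\nabla h(x^*)\in N_Z(x^*)$ holds automatically on $S$. Assumption \ref{ass:standing} therefore asks only that a solution exist and that $\nabla h$ be bounded on bounded sets.

\subsection{The dynamical system}
With $\Phi_t:=V+\eps(t)\nabla h$, the system of \cite{BCH} reads
\begin{equation}\label{eq:flow}
\dot x(t)+\dot u(t)+u(t)=0,\qquad u(t):=\Phi_t(x(t)).
\end{equation}
Of a solution we require only that $x$ and $u$ be locally absolutely continuous and satisfy \eqref{eq:flow} almost everywhere.

\subsection{Convergence analysis}
We first show that $\|u\|^2$ is integrable, and then correct it to a nonincreasing function.

\begin{proposition}\label{prop:cont}
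If $x$ solves \eqref{eq:flow}, then $\|u(t)\|^2=o(1/t)$, and $\|x(t)-x^*\|$ converges for every $x^*\in S$.
\end{proposition}

\begin{proof}
Let $x^*\in S$ and $D:=\frac12\|x+u-x^*\|^2$. Lemma \ref{lem:gap} gives $\ip{u}{x-x^*}\ge-\omega(\eps)$. Since $x+u$ has derivative $-u$, it follows that
\[
\dot D+\|u\|^2=-\ip{u}{x-x^*}\le\omega(\eps)
\qquad\text{and}\qquad
\tfrac12\|x-x^*\|^2\le D+\omega(\eps).
\]
By (F2), $D$ converges and $\|u\|^2$ is integrable. By the second inequality and continuity, $x$ is bounded. Hence $h\circ x$ is bounded and locally absolutely continuous; let $B$ be its supremum.

The monotonicity of $\Phi_\tau$ gives
\[
\ip{u(\tau)-u(t)}{x(\tau)-x(t)}\ge\bigl(\eps(\tau)-\eps(t)\bigr)\ip{\nabla h(x(t))}{x(\tau)-x(t)}.
\]
Dividing by $(\tau-t)^2$ and letting $\tau\to t$, we get $\ip{\dot u}{\dot x}\ge\dot\eps\,\frac{d}{dt}h(x)$ almost everywhere. By \eqref{eq:flow},
\[
\ip{u}{\dot u}=-\|\dot u\|^2-\ip{\dot u}{\dot x}\le-\dot\eps\,\tfrac{d}{dt}h(x).
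\]
Therefore $R:=\|u\|^2-2\dot\eps\,(B-h(x))$ satisfies $\dot R\le-2\ddot\eps\,(B-h(x))\le0$. As $-\dot\eps$ is positive and integrable, $R$ is integrable and $R\ge\|u\|^2$. So $\|u(t)\|^2=o(1/t)$ by (F1). In particular $u(t)\to0$, and $\|x(t)-x^*\|$ has the same limit as $\sqrt{2D(t)}$.
\end{proof}

\begin{theorem}[{\cite[Theorem 2.9]{BCH}}]\label{thm:cont}
Under Assumptions \ref{ass:standing} and \ref{ass:AC}, every solution $x$ of \eqref{eq:flow} satisfies the following for every $x^*\in S$, as $t\to+\infty$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For $\delta>\frac12$, we have $\|V(x(t))\|=o(t^{-1/2})$.
\item For $0<\delta\le\frac12$, the trajectory converges weakly to a point of $S$, and
\[
\|V(x(t))\|=\cO(t^{-\delta}),\qquad
\ip{x(t)-x^*}{V(x(t))}=o(t^{-1/2}),\qquad
|h(x(t))-h(x^*)|=o(t^{\delta-1/2}).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By Proposition \ref{prop:cont}, condition \eqref{eq:goal} holds with $v=V(x)$ and $\eta=\nabla h(x)$. Apply Proposition \ref{prop:reduction}.
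\end{proof}

\section{The proximal-extragradient algorithm for the composite bilevel problem}
We return to the full problem \eqref{eq:problem}, with $\T=\{1,2,\dots\}$. The remaining hypotheses of \cite[Assumption 3]{BCH} are the following.

\begin{ass}\label{ass:disc}
The operators $V$ and $\nabla h$ are Lipschitz continuous, $V$ with constant $L_V>0$, and $\partial(\hat f+\eps_k\hat h)=\partial\hat f+\eps_k\partial\hat h$ for all $k\ge0$.
\end{ass}

\subsection{The algorithm}
Fix a step size $s\in(0,1/L_V)$. We absorb it into the notation by setting
\[
\Phi_k:=s(V+\eps_k\nabla h),\qquad g_k:=s(\hat f+\eps_k\hat h),\qquad d_k:=s(\eps_{k-1}-\eps_k).
\]
The sequence $(d_k)_{k\ge1}$ is positive and summable, and it is nonincreasing because $k\mapsto\eps_k$ is convex. Since $\eps_k\to0$, there are $q\in(0,1)$ and $k_0\ge1$ such that the monotone operator $\Phi_k$ is $q$-Lipschitz for all $k\ge k_0$.

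Starting from any $x_0\in\cH$, the method Bi-EG of \cite{BCH} computes
\begin{equation}\label{eq:alg}
y_k=\prox_{g_k}\bigl(x_k-\Phi_k(x_k)\bigr),\qquad
x_{k+1}=\prox_{g_k}\bigl(x_k-\Phi_k(y_k)\bigr)\qquad(k\ge0).
\end{equation}
The second step provides the regularized residual
\begin{equation}\label{eq:u}
u_{k+1}:=x_k-x_{k+1}+\Phi_k(x_{k+1})-\Phi_k(y_k)\ \in\ \Phi_k(x_{k+1})+\partial g_k(x_{k+1}).
\end{equation}
By the sum rule in Assumption \ref{ass:disc}, the points $y_k$ and $x_{k+1}$ lie in $\dom\partial\hat f\cap\dom\partial H$. By the same rule, for $k\ge1$ we can write
\begin{equation}\label{eq:xi}
\tfrac1su_k=V(x_k)+\xi_{\hat f,k}+\eps_{k-1}\bigl(\nabla h(x_k)+\xi_{\hat h,k}\bigr),
\qquad\xi_{\hat f,k}\in\partial\hat f(x_k),\quad\xi_{\hat h,k}\in\partial\hat h(x_k).
\end{equation}
Any such decomposition may be used; these are the subgradients considered in \cite{BCH}.

\subsection{Estimates for one iteration}
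The first estimate below is the usual Fej\'er-type inequality. The second extends the residual monotonicity of \cite{COZ,TD} to a varying regularization parameter.

\begin{lemma}\label{lem:step}
For all $k\ge k_0$ and $x^*\in S$,
\begin{align}
\|x_{k+1}-x^*\|^2+(1-q)\bigl(\|x_k-y_k\|^2+\|y_k-x_{k+1}\|^2\bigr)&\le\|x_k-x^*\|^2-2s\,G_{\eps_k}(y_k),\label{eq:fejer}\\
\|u_{k+1}\|^2+(1-q^2)\|y_k-x_{k+1}\|^2&\le\|u_k\|^2+2d_k\bigl(H(y_k)-H(x_k)\bigr).\label{eq:residual}
\end{align}
\end{lemma}

\begin{proof}
Write $x,y,z,\Phi,g$ for $x_k,y_k,x_{k+1},\Phi_k,g_k$. By \eqref{eq:alg}, $x-y-\Phi(x)\in\partial g(y)$ and $x-z-\Phi(y)\in\partial g(z)$. Adding the resulting bounds on $g(y)-g(z)$ and $g(z)-g(w)$ gives
\begin{equation}\label{eq:master}
g(y)-g(w)\le\ip{x-y-\Phi(x)}{y-z}+\ip{x-z-\Phi(y)}{z-w}\qquad\text{for all }w\in\cH.
\end{equation}

\emph{Testing at $w=x^*$.} The convexity of $h$ and \eqref{eq:master} yield
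\begin{align*}
2s\,G_{\eps_k}(y)&\le2\ip{\Phi(y)}{y-x^*}+2\bigl(g(y)-g(x^*)\bigr)\\
&\le2\ip{x-y}{y-z}+2\ip{x-z}{z-x^*}+2\ip{\Phi(y)-\Phi(x)}{y-z}\\
&=\|x-x^*\|^2-\|z-x^*\|^2-\|x-y\|^2-\|y-z\|^2+2\ip{\Phi(y)-\Phi(x)}{y-z}.
\end{align*}
The last term is at most $q\bigl(\|x-y\|^2+\|y-z\|^2\bigr)$, which proves \eqref{eq:fejer}.

\emph{Testing at $w=x$.} By \eqref{eq:u} at the previous index, $u_k-\Phi(x)-d_k\nabla h(x)$ is a subgradient of $g_{k-1}=g+d_k\hat h$ at $x$. We use this together with the convexity of $h$, then \eqref{eq:master}, and then the monotonicity inequality $\ip{\Phi(x)}{z-x}\le\ip{\Phi(z)}{z-x}$:
\begin{align*}
\ip{u_k}{y-x}-d_k\bigl(H(y)-H(x)\bigr)&\le\ip{\Phi(x)}{y-x}+g(y)-g(x)\\
&\le\ip{x-y}{y-z}+\ip{x-z+\Phi(x)-\Phi(y)}{z-x}\\
&\le\ip{x-y}{y-z}+\ip{u_{k+1}}{z-x}.
\end{align*}
Thus the left-hand sides of the three relations
\begin{align*}
2\ip{u_k}{y-x}&\ge-\|u_k\|^2-\|x-y\|^2,\\
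2\ip{x-y}{z-y}&=\|x-y\|^2+\|y-z\|^2-\|x-z\|^2,\\
2\ip{u_{k+1}}{x-z}&=\|u_{k+1}\|^2+\|x-z\|^2-\|\Phi(z)-\Phi(y)\|^2
\end{align*}
add up to at most $2d_k(H(y)-H(x))$. Their right-hand sides add up to at least $\|u_{k+1}\|^2-\|u_k\|^2+(1-q^2)\|y-z\|^2$, which proves \eqref{eq:residual}.
\end{proof}

\subsection{Convergence analysis}
As for the flow, we prove summability first and monotonicity second.

\begin{proposition}\label{prop:disc}
We have $\|u_k\|^2=o(1/k)$, and $\|x_k-x^*\|$ converges for every $x^*\in S$.
\end{proposition}

\begin{proof}
Let $x^*\in S$. By \eqref{eq:lower}, $-G_{\eps_k}(y_k)\le\omega(\eps_k)$, and the latter is summable. Applying (F2) to \eqref{eq:fejer}, we find that $\|x_k-x^*\|$ converges and that $\|x_k-y_k\|^2+\|y_k-x_{k+1}\|^2$ is summable. For $k\ge k_0$, \eqref{eq:u} gives $\|u_{k+1}\|\le\|x_k-y_k\|+2\|y_k-x_{k+1}\|$, so $\|u_k\|^2$ is summable too.

The points $x_k,y_k$ with $k\ge1$ thus form a bounded subset of $\dom\partial H$. By Assumption \ref{ass:standing} and the subgradient inequality, $H$ is $M$-Lipschitz on this set for some $M$, and hence bounded on it. Put $B:=\sup_{k\ge1}H(x_k)$ and $C:=M^2/(1-q^2)$. Young's inequality gives
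\[
2d_k\bigl(H(y_k)-H(x_{k+1})\bigr)\le(1-q^2)\|y_k-x_{k+1}\|^2+Cd_k^2.
\]
Adding this to \eqref{eq:residual}, we obtain, for $k\ge k_0$,
\[
\|u_{k+1}\|^2-\|u_k\|^2\le2d_k\bigl(H(x_{k+1})-H(x_k)\bigr)+Cd_k^2=d_k(b_k-b_{k+1}),
\]
where $b_k:=2(B-H(x_k))+Cs\,\eps_{k-1}$ is nonnegative and bounded. Since $d_{k+1}\le d_k$, it follows that
\[
\|u_{k+1}\|^2+d_{k+1}b_{k+1}\le\|u_k\|^2+d_kb_k.
\]
The sequence $(\|u_k\|^2+d_kb_k)_{k\ge k_0}$ is therefore nonnegative, nonincreasing and summable. By (F1) it is $o(1/k)$, and so is $\|u_k\|^2$.
\end{proof}

\begin{theorem}[{\cite[Theorem 3.14]{BCH}}]\label{thm:disc}
Under Assumptions \ref{ass:standing}--\ref{ass:disc}, for any $s\in(0,1/L_V)$, the iterates \eqref{eq:alg} and the subgradients \eqref{eq:xi} satisfy the following for every $x^*\in S$, as $k\to+\infty$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For $\delta>\frac12$, we have $\dist\bigl(0,V(x_k)+\partial\hat f(x_k)\bigr)\le\|V(x_k)+\xi_{\hat f,k}\|=o(k^{-1/2})$.
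\item For $0<\delta\le\frac12$, the sequence $(x_k)$ converges weakly to a point of $S$, and
\begin{gather*}
\dist\bigl(0,V(x_k)+\partial\hat f(x_k)\bigr)\le\|V(x_k)+\xi_{\hat f,k}\|=\cO(k^{-\delta}),\\
\ip{x_k-x^*}{V(x_k)}+\hat f(x_k)-\hat f(x^*)=o(k^{-1/2}),\qquad
|H(x_k)-H(x^*)|=o(k^{\delta-1/2}).
\end{gather*}
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:xi} and Proposition \ref{prop:disc}, condition \eqref{eq:goal} holds with $x(k)=x_k$, $v(k)=V(x_k)+\xi_{\hat f,k}$ and $\eta(k)=\nabla h(x_k)+\xi_{\hat h,k}$. Apply Proposition \ref{prop:reduction}.
\end{proof}

\begin{remark}
The power law served only to express the results in terms of $\delta$. The same proofs give \eqref{eq:rates} for any positive convex parameter that decreases to zero and satisfies Assumption \ref{ass:AC} (and is of class $C^2$ in continuous time). They give weak convergence whenever $\liminf_{t\to+\infty}\sqrt t\,\eps(t)>0$.
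\end{remark}

\begin{thebibliography}{99}\small
\bibitem{AC} H.~Attouch and M.-O.~Czarnecki. Asymptotic behavior of coupled dynamical systems with multiscale aspects. \emph{J. Differential Equations} 248 (2010), 1315--1344.
\bibitem{AS} H.~Attouch and B.~F.~Svaiter. A continuous dynamical Newton-like approach to solving monotone inclusions. \emph{SIAM J. Control Optim.} 49 (2011), 574--598.
\bibitem{BC} H.~H.~Bauschke and P.~L.~Combettes. \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed. Springer, 2017.
\bibitem{BCCH} R.~I.~Bo\c t, E.~Chenchene, E.~R.~Csetnek and D.~A.~Hulett. Fast diagonal methods for hierarchical variational inequalities. arXiv:2612.45819.
\bibitem{BCH} R.~I.~Bo\c t, E.~Chenchene and D.~A.~Hulett. Regularized extragradient method for structured bilevel optimization in continuous and discrete time. arXiv:2608.29181.
\bibitem{BCH2} R.~I.~Bo\c t, E.~Chenchene and D.~A.~Hulett. Fast diagonal methods for convex optimization over monotone inclusions. arXiv:2612.00366.
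\bibitem{BCs} R.~I.~Bo\c t and E.~R.~Csetnek. Approaching the solving of constrained variational inequalities via penalty term-based dynamical systems. \emph{J. Math. Anal. Appl.} 435 (2016), 1688--1700.
\bibitem{Cabot} A.~Cabot. Proximal point algorithm controlled by a slowly vanishing term: applications to hierarchical minimization. \emph{SIAM J. Optim.} 15 (2005), 555--572.
\bibitem{COZ} Y.~Cai, A.~Oikonomou and W.~Zheng. Tight last-iterate convergence of the extragradient and the optimistic gradient descent-ascent algorithm for constrained monotone variational inequalities. arXiv:2204.09228.
\bibitem{DY} D.~Davis and W.~Yin. Convergence rate analysis of several splitting schemes. arXiv:1406.4834.
\bibitem{DMSS} P.~Dvurechensky, M.~Marschner, S.~Shtern and M.~Staudigl. Extragradient methods with complexity guarantees for hierarchical variational inequalities. arXiv:2512.20791.
\bibitem{GLG} E.~Gorbunov, N.~Loizou and G.~Gidel. Extragradient method: $O(1/K)$ last-iterate convergence for monotone variational inequalities and connections with cocoercivity. arXiv:2110.04261.
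\bibitem{Kor} G.~M.~Korpelevich. The extragradient method for finding saddle points and other problems. \emph{Ekonom. i Mat. Metody} 12 (1976), 747--756.
\bibitem{Opial} Z.~Opial. Weak convergence of the sequence of successive approximations for nonexpansive mappings. \emph{Bull. Amer. Math. Soc.} 73 (1967), 591--597.
\bibitem{Solodov} M.~Solodov. An explicit descent method for bilevel convex optimization. \emph{J. Convex Anal.} 14 (2007), 227--237.
\bibitem{TD} Q.~Tran-Dinh. Sublinear convergence rates of extragradient-type methods: a survey on classical and recent developments. arXiv:2303.17192.
\bibitem{ULG} M.~Upadhyaya, P.~Latafat and P.~Giselsson. A Lyapunov analysis of Korpelevich's extragradient method with fast and flexible extensions. arXiv:2502.00119.
\end{thebibliography}

\end{document}
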